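# Feedback Control for Constrained Systems in Small Memory: A Threshold at n+1 Passes under Polynomial Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The working memory needed to produce the feedback policies of an equality-constrained Linear Quadratic Regulator (LQR), in the order in which they are used, is determined as a function of the number of passes over read-only problem data. Fix the state dimension $n$ and the control dimension $m\le n$, and let the conditioning and the inverse accuracy be bounded by a large fixed power of the horizon $T$. With $r\le n$ passes, $\Theta(T^{1/r}\log T)$ bits are necessary and sufficient. With $n+1$ passes, the requirement drops to $\Theta(\log T)$ bits. The lower bounds hold for arbitrary adaptive and randomized algorithms. The upper bounds hold in finite precision and nearly linear time, and allow singular dynamics and redundant constraints.

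## I. INTRODUCTION

Trajectory optimizers spend much of their effort on LQR subproblems, and these often carry equality constraints such as waypoints or a fixed final state. Laine and Tomlin [1] extended the Riccati recursion to such problems. They propagate a cost-to-go and a constraint-to-go backwards in time, and obtain an optimal affine policy at every stage with work linear in the horizon $T$.

That dependence of the work on $T$ cannot be improved, because every stage has to be inspected. The storage is a different matter. The policies are found from last to first but are applied from first to last, so all $Tm(n+1)$ of their coefficients are held in memory. One can hold fewer by inspecting the data again. This paper asks how much can be saved.

Consider a robot that follows a long reference path, whose linearization can be regenerated on demand. A foot must land on a mark every second, a hand must meet a handle every minute, and the base must end at a dock. Each requirement makes the present control depend on a different length of the future. A controller with little memory seems to need one look-ahead for each of these time scales. We show that this is so, and also that $n$ look-aheads are enough for a system with $n$ states. The contribution is the following.

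> For polynomially conditioned equality-constrained LQR problems of fixed dimensions $m\le n$, we find up to constant factors the memory needed to write accurate policies in time order, for every fixed number of passes. With $r\le n$ passes, no algorithm improves on checkpointing the backward recursion, which takes order $T^{1/r}$ words. With $n+1$ passes, a number of words independent of $T$ suffices. A word here has $\Theta(\log T)$ bits.

Section II reviews related work. Section III defines the problem, states the result and presents the method with $n+1$ passes. Section IV analyzes that method and proves the lower bounds.

## II. PRIOR WORK

The recursion of [1] has been followed by a factor-graph formulation [2], a stagewise factorization of the KKT system [3] and a parallel solver [4]. All of these use storage linear in $T$. The summaries of time intervals used below are standard in parallel LQR methods [5], [6]. The quadratic penalty that we use is discussed in [1].

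The usual way to reduce storage is checkpointing [7], which has been applied to Riccati sweeps in [8] and to smoothing in [9]. It stores order $T^{1/r}$ intermediate results with $r$ passes, or order $\log T$ with order $\log T$ passes. Optimal schedules are known in the pebbling model [10], [11], where intermediate results are indivisible and can only be recomputed in the original direction. In that model a bounded number of passes always costs a power of $T$ in memory. Space–time bounds for banded linear systems are studied in [12].

Two other approaches apply in special cases. For unconstrained problems with invertible dynamics, the recursion is a product of symplectic matrices and can be run in either direction. A symplectic form is used in [13] to obtain constant memory. Undoing the recursion can, however, amplify rounding errors exponentially, and a state constraint can make a step impossible to undo. Alternatively, the horizon can be truncated when sensitivities decay at a uniform rate [14]. Under our assumptions some directions may decay at once while others never do.

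Our method takes its outline from automata theory. Hopcroft and Ullman [15] undo a step of a finite automaton by inspecting more of its input, and Simon [16] decomposes long products in a finite semigroup into trees of bounded height. Our lower bound combines the counting of memory states of Borodin and Cook [17] with a sum over time scales in the manner of Fredman and Saks [18]. To our knowledge, the threshold at $n+1$ passes, the unrestricted lower bound beneath it and the finite-precision method attaining it are new.

## III. PROBLEM AND METHOD

We consider the problem of [1]:

$$
\begin{aligned}
\min\quad & cost_T(x_T)+\sum_{t=0}^{T-1}cost_t(x_t,u_t)\\
\text{s.t.}\quad & dynamics_t:=x_{t+1}-F_{x_t}x_t-F_{u_t}u_t-f_{1_t}=0,\\
& constraint_t:=G_{x_t}x_t+G_{u_t}u_t+g_{1_t}=0,\\
& constraint_T:=G_{x_T}x_T+g_{1_T}=0.
\end{aligned}\tag{1}
$$

Here $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $1\le m\le n$ and $T\ge2$. The costs are convex quadratics, and each stage has at most $2n$ auxiliary constraint rows.

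The *tail problem* at $t<T$ fixes $x_t=x$ and optimizes stages $t,\dots,T$ over $z=(u_t,x_{t+1},\dots,x_T)$. Let $M_t$ be its Hessian in $z$, and let $E_t$ be the Jacobian in $z$ of all its constraints, including the dynamics. We call $x$ *feasible at $t$* if these constraints can be met.

Fix an integer word length $w\ge c_0\log_2(nT)$, where $c_0$ is a sufficiently large absolute constant, and put $\kappa=2^w$. An instance is *admissible* if it satisfies two conditions.

- **(A1)** All coefficients are integer multiples of $1/\kappa$. Every stage Hessian, coefficient matrix and coefficient vector has norm at most $\kappa$.
- **(A2)** For every $t$, the nonzero singular values of $E_t$ are at least $1/\kappa$, and $z^\top M_tz\ge\|z\|^2/\kappa$ on $\ker E_t$.

Neither the dynamics matrices nor $E_t$ need have full rank. By (A2), each feasible $x$ has a unique optimal control $u_t^*(x)$. A policy is *accurate* if

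$$
\|K_{x_t}x+k_{1_t}-u_t^*(x)\|\le(1+\|x\|)/\kappa\quad\text{for all }x\text{ feasible at }t.\tag{2}
$$

The data are read-only. One *read* returns all coefficients of one stage $t<T$, and the terminal data are free. A method must write accurate policies for $t=0,\dots,T-1$ in that order, and cannot inspect what it has written. Its *memory* $S$ is the number of bits that it carries from one read or write to the next. By $r$ *passes* we mean a budget of $rT$ reads, in any order.

For the lower bounds, a method is any program with at most $2^S$ states, with unlimited computation between reads. It may also be a probability distribution over such programs that succeeds with probability at least $1/2$ on each admissible instance.

**Theorem.** *The following hold for the class of admissible instances.*

*(a) Let $1\le r\le n$ be an integer, let $0<\lambda\le1$, and let $mT/n$ be sufficiently large in terms of $r$ and $\lambda$. Every method making at most $(r+1-\lambda)T$ reads has*

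$$S\ \ge\ c(r,\lambda)\,n^2w\,(mT/n)^{1/r},\qquad c(r,\lambda)>0.$$

*(b) For every integer $r\ge1$ and $mT\ge n$, checkpointing reads each stage at most $r$ times and has $S=O(r\,n^2w\,(mT/n)^{1/r})$.*

*(c) There is a deterministic method that reads each stage $n+1$ times and has $S=O(n^7w)$. It uses $T(nw)^{O(1)}$ bit operations, and $n^{O(1)}w$ bits including scratch space.*

*(d) There is an absolute $c>0$ such that, for sufficiently large $mT/n$, every method making at most $c\,mT^2/n$ reads has $S\ge c\,n^2w$.*

Part (b) is the known technique, included to show that (a) is tight. For $r=1$, part (a) says that the order $Tmn$ words stored in [1] are necessary even with $(2-\lambda)T$ reads. Table I collects the consequences.

| Passes | $1$ | $2$ | $\cdots$ | $n$ | any fixed $r\ge n+1$ |
|---|---|---|---|---|---|
| Bits | $\Theta(T\log T)$ | $\Theta(T^{1/2}\log T)$ | $\cdots$ | $\Theta(T^{1/n}\log T)$ | $\Theta(\log T)$ |

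*Table I. Optimal memory for fixed $n\ge2$, $m\le n$ and $w=\Theta(\log T)$.*

The rest of this section describes the method of part (c). Its parameters are

$$
\epsilon=\kappa^{-c_1},\qquad \eta=\kappa^{-c_2n},\qquad J=c_3n^2,\qquad \zeta=\kappa^{-J},
$$

where $c_1,c_2,c_3$ are absolute integer constants, chosen large in that order. Each step is evaluated exactly in rational arithmetic from stored numbers. Its result is then rounded to multiples of $\zeta$, preserving symmetry.

### A. Segments

We replace the constraints and the dynamics by penalties:

$$
\begin{aligned}
\phi_t&=cost_t+\tfrac1{2\epsilon}\big(\|dynamics_t\|^2+\|constraint_t\|^2\big)+\tfrac\epsilon2\big(\|x_t\|^2+\|u_t\|^2+\|x_{t+1}\|^2\big),\\
\phi_T&=cost_T+\tfrac1{2\epsilon}\|constraint_T\|^2+\tfrac\epsilon2\|x_T\|^2.
\end{aligned}\tag{3}
$$

Additive constants are dropped throughout. Write the cost-to-go of (3) as $\frac12x^\top V_tx+v_t^\top x$, and call $(V_t,v_t)$ the *value at $t$*. The policy at $t$ is obtained by minimizing $\phi_t$ plus the next cost-to-go over $(u_t,x_{t+1})$. It therefore suffices to produce the values in increasing order of $t$.

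For $a<s$, minimize $\phi_a+\dots+\phi_{s-1}$ over all variables except $x_a$ and $x_s$. The result is the *summary* of the segment $[a,s)$:

$$
\tfrac12x_a^\top A_{as}x_a+x_a^\top B_{as}x_s+\tfrac12x_s^\top C_{as}x_s+\alpha_{as}^\top x_a+\beta_{as}^\top x_s.\tag{4}
$$

Adjacent segments $[a,t)$ and $[t,s)$ are *joined* by eliminating $x_t$. With

$$
D=(C_{at}+A_{ts})^{-1},\qquad N=-DB_{ts},\qquad y=-D(\beta_{at}+\alpha_{ts}),\tag{5}
$$

this gives

$$
\begin{gathered}
A_{as}=A_{at}-B_{at}DB_{at}^\top,\qquad B_{as}=B_{at}N,\qquad C_{as}=C_{ts}+B_{ts}^\top N,\\
\alpha_{as}=\alpha_{at}+B_{at}y,\qquad \beta_{as}=\beta_{ts}+B_{ts}^\top y.
\end{gathered}\tag{6}
$$

A value is carried backwards across a segment by eliminating $x_s$:

$$
Y_{as}=(C_{as}+V_s)^{-1},\qquad \xi_{as}=-Y_{as}(\beta_{as}+v_s),\tag{7}
$$

$$
V_a=A_{as}-B_{as}Y_{as}B_{as}^\top,\qquad v_a=\alpha_{as}+B_{as}\xi_{as}.\tag{8}
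$$

### B. Carrying a Value Forwards

Suppose that we know the value at $a$ and the summaries of $[a,t)$ and $[t,s)$. We want the value at $t$, without knowing the value at $s$.

Fix $x_a=0$. The remaining cost is a quadratic in $(x_t,x_s)$ with Hessian

$$
\begin{pmatrix}C_{at}+A_{ts}&B_{ts}\\ B_{ts}^\top&C_{ts}+V_s\end{pmatrix}.
$$

Compute its minimizer and the upper left block of its inverse Hessian in both orders of elimination. This gives

$$
Y_{at}=D+NY_{as}N^\top,\qquad \xi_{at}=y+N\xi_{as}.\tag{9}
$$

We also allow $s=t$, with $D=0$, $N=I$ and $y=0$. Then (9) and $B_{as}=B_{at}N$ still hold.

The unknown future enters (9) through $N$, and it enters the known value (8) through $B_{as}$. A matrix $W$ with $WB_{as}\approx N$ therefore converts one into the other. We take the minimizer of $\|WB_{as}-N\|_F^2+\zeta^2\|W\|_F^2$, namely

$$
W=NB_{as}^\top(B_{as}B_{as}^\top+\zeta^2I)^{-1},\tag{10}
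$$

and estimate the value at $t$ by

$$
\begin{aligned}
\hat Y&=D+W(A_{as}-V_a)W^\top, & \hat\xi&=y+W(v_a-\alpha_{as}),\\
\hat V_t&=\hat Y^{-1}-C_{at}, & \hat v_t&=-\hat Y^{-1}\hat\xi-\beta_{at}.
\end{aligned}\tag{11}
$$

This estimate is good when $B_{ts}$ has no more significant singular values than $B_{as}$. The following procedure arranges that condition.

### C. The $n+1$ Passes

Let $\sigma_k$ denote the $k$th largest singular value. The procedure $\mathrm{Run}(k,a,e)$ writes the policies for the stages in $[a,e)$. It is given an approximate value at $e$ and, if $k\ge1$, one at $a$. The whole method is $\mathrm{Run}(0,0,T)$, with the value at $T$ taken from $\phi_T$.

**Level $k<n$.** Scan $[a,e)$ once from left to right, cutting it into *pieces* at $a=t_0<t_1<\dots<t_q=e$. The point $t_{i+1}$ is the first $s>t_i$ at which the computed summary has $\sigma_{k+1}(B_{t_is})<\eta$, or is $e$ if that comes first.

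For $i=0,\dots,q-1$ in turn, obtain the values at $t_i$ and $t_{i+1}$ and call $\mathrm{Run}(k+1,t_i,t_{i+1})$. A value at $t=t_i$ that was not given is obtained as follows. Advance the scan to $s=t_{\min(i+J,q)}$, join the pieces of $[t,s)$, and apply one of three rules.

1. If $s=e$, apply (7)–(8) to $[t,e)$ and the given value at $e$.
2. If $s<e$ and $k=0$, use $(A_{ts},\alpha_{ts})$.
3. If $s<e$ and $k\ge1$, apply (10)–(11) to the given value at $a$.

The scan advances only when these rules require it. The call keeps the summaries of the $O(J)$ most recent pieces and one running summary of $[a,t_i)$.

**Level $n$.** For $t=a+1,\dots,e$, read stage $t-1$ and update the summary of $[a,t)$. If $t=e$, the value at $t$ is given. Otherwise, obtain it from the value at $a$ by (10)–(11) with $s=t$. Then write the policy of stage $t-1$.

## IV. ANALYSIS

We first verify the accuracy and cost of the method, and then prove the lower bounds. We write $X\lesssim Y$ if $X\le\kappa^cY$ for an absolute constant $c$ that does not depend on $c_2$ or $c_3$. Fixed powers of $n$ and $T$ are absorbed by this notation.

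### A. Penalty and Rounding

**Lemma 1.** *Let $x$ be feasible at $t$. Let $z^*$ solve the tail problem, and let $z_\epsilon$ minimize $\phi_t+\dots+\phi_T$ with $x_t=x$. For $\epsilon\le1/2$ we have $\|z_\epsilon-z^*\|\lesssim\sqrt\epsilon\,(1+\|x\|)$, with an implied factor independent of $\epsilon$.*

*Proof.* Drop the index $t$. Split any $z$ as $z_0+z_1$, with $z_0\in\ker E$ and $z_1\perp\ker E$. By (A2), $\|z_1\|\le\kappa\|Ez\|$. Since $0\preceq M\preceq\kappa I$,

$$\|z_0\|^2\le\kappa z_0^\top Mz_0\le2\kappa z^\top Mz+2\kappa^2\|z_1\|^2.$$

Hence

$$\|z\|^2\lesssim z^\top Mz+\|Ez\|^2.\tag{12}$$

The constraints determine $z_1^*$, and the optimality condition on $\ker E$ then determines $z_0^*$. By (A1) and (A2), $\|z^*\|\lesssim1+\|x\|$. The cost gradient at $z^*$ equals $-E^\top\mu$, and the multiplier of least norm satisfies $\|\mu\|\lesssim1+\|x\|$.

The gradient of the penalized cost at $z^*$ differs from $-E^\top\mu$ by at most $2\epsilon\|z^*\|$, and its Hessian dominates $M+E^\top E/\epsilon$. For $\Delta=z_\epsilon-z^*$, stationarity gives

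$$\Delta^\top M\Delta+\|E\Delta\|^2/\epsilon\le\|\mu\|\|E\Delta\|+2\epsilon\|z^*\|\|\Delta\|.$$

The first term on the right is at most $\epsilon\|\mu\|^2/2+\|E\Delta\|^2/(2\epsilon)$. Now (12) yields $\|\Delta\|^2\lesssim\epsilon\|\mu\|^2+\epsilon\|z^*\|\|\Delta\|$, which implies the claim. ∎

We fix $c_1$ so that the exact policies of (3) satisfy (2) with half of the allowed error.

The Hessian of any consecutive sum of the $\phi_t$, in all of its variables, has eigenvalues between $\epsilon$ and $\kappa^{O(1)}$. Principal submatrices and Schur complements inherit these bounds. Thus all coefficients in (4)–(9) have norm $\lesssim1$, and so do $D^{-1}$ in (5) and $Y_{as}^{-1}$.

The identity $P^{-1}-Q^{-1}=P^{-1}(Q-P)Q^{-1}$ then shows that eliminating any set of variables from such a sum has Lipschitz constant $\lesssim1$ in the coefficients. This holds for *small* perturbations, by which we mean those below $\kappa^{-c}$ for a sufficiently large absolute $c$.

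**Lemma 2.** *Suppose that a summary or a value is built from the $\phi_t$ by eliminations and joins in any order, rounding to a small unit $\zeta$ after each. Then its error is $\lesssim\zeta$.*

*Proof.* There are $O(T)$ roundings. Each adds a quadratic in variables that have not yet been eliminated, so it commutes with the earlier eliminations. The result is therefore one exact elimination from the original sum plus a perturbation whose coefficients have norm $\lesssim\zeta$. The same holds at every intermediate step, so all Hessians remain positive definite. Apply the Lipschitz bound once. ∎

### B. Accuracy of the Forward Step

**Lemma 3.** *Let $1\le k\le n$, and let $c_2$ be sufficiently large.*

*(i) If $[t,s)\subseteq[a,e)$, then $\sigma_k(B_{ae})\lesssim\sigma_k(B_{ts})$.*

*(ii) If $[t,s)$ consists of $J$ consecutive segments, each with $\sigma_k(B)\le2\eta$, then $\sigma_k(B_{ts})\lesssim\zeta$.*

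*Proof.* Put $\Phi_{as}=-B_{as}Y_{as}$ and $\Phi_{aa}=I$. The optimal trajectory of (3) from $x_a$ satisfies $x_s=\Phi_{as}^\top x_a+\xi_{as}$. The principle of optimality gives $\Phi_{as}=\Phi_{at}\Phi_{ts}$. Also $\|\Phi_{as}\|\lesssim1$, and the singular values of $\Phi_{as}$ and $B_{as}$ agree up to factors $\kappa^{O(1)}$. Part (i) follows from $\Phi_{ae}=\Phi_{at}\Phi_{ts}\Phi_{se}$.

For (ii), the product $\sigma_1\cdots\sigma_k$ is the norm of the $k$th exterior power, so it is submultiplicative. For the matrix $\Phi$ of each of the $J$ segments, this product is at most $\kappa^{O(n)}\eta\le\kappa^{-n}$. Hence $\sigma_k(\Phi_{ts})^k\le\kappa^{-nJ}$, and $\sigma_k(\Phi_{ts})\le\zeta$. ∎

**Lemma 4.** *Let $a<t\le s$, $1\le k\le n$ and $\sigma_k(B_{as})\gtrsim\eta$. Suppose that either $t<s$ and $\sigma_{k+1}(B_{ts})\lesssim\zeta$, or $t=s$ and $k=n$. Let the summaries have error $\lesssim\zeta$, and let the value at $a$ have error at most $\delta$. If $\eta^{-2}(\delta+\zeta)$ is small, then (10)–(11) return the value at $t$ with error $\lesssim\eta^{-2}(\delta+\zeta)$.*

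*Proof.* Let $\Pi$ be the orthogonal projector onto the first $k$ left singular vectors of the exact $N$. In both cases $\|(I-\Pi)N\|\lesssim\zeta$. Since $B_{as}=B_{at}N$ and $\zeta/\eta$ is small, we have $\sigma_k(B_{at}\Pi N)\gtrsim\eta$. It follows that $\sigma_k(B_{at}\Pi)\gtrsim\eta$.

The matrix $B_{at}\Pi$ thus has rank exactly $k$. Its pseudoinverse $W_0$ satisfies $W_0B_{at}\Pi=\Pi$ and $\|W_0\|\lesssim1/\eta$. Consequently

$$\|W_0B_{as}-N\|=\|(W_0B_{at}-I)(I-\Pi)N\|\lesssim\zeta/\eta.$$

The same bound holds with the computed $B_{as}$ and $N$, whose errors are $\lesssim\zeta$. Comparing $W$ with $W_0$ in the minimization that defines (10) gives

$$\|W\|\lesssim1/\eta,\qquad\|WB_{as}-N\|\lesssim\zeta/\eta.\tag{13}$$

The second bound holds first for the computed matrices, and then for the exact ones by the bound on $\|W\|$.

Keep this $W$ and evaluate (11) on exact data. By (8),

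$$\hat Y=D+(WB_{as})Y_{as}(WB_{as})^\top,\qquad \hat\xi=y+(WB_{as})\xi_{as}.$$

By (9) and (13), these differ from $Y_{at}$ and $\xi_{at}$ by $\lesssim\zeta/\eta$. Using the computed data adds an error $\lesssim\eta^{-2}(\delta+\zeta)$. The second line of (11) solves (7) for the value at $t$. It has Lipschitz constant $\lesssim1$ for small errors, because $\|Y_{at}^{-1}\|\lesssim1$. ∎

### C. Computation

*Proof of part (c).* By Lemma 2, every computed summary has error $\lesssim\zeta$, which is below $\eta/2$ for large $c_3$. The cutting rule therefore ensures two properties.

- In a call at level $k<n$, every piece except possibly the last has $\sigma_{k+1}(B)\le2\eta$.
- In a call $\mathrm{Run}(k,a,e)$ with $k\ge1$, either $e=a+1$ or $\sigma_k(B_{a,e-1})\ge\eta/2$.

Let $\delta_k$ bound the error of the values given to calls at level $k$, so that $\delta_0\lesssim\zeta$. Rule 1 has error $\lesssim\delta_k+\zeta$.

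In rules 2 and 3, the segment $[t,s)$ consists of $J$ pieces, none of them the last. Lemma 3(ii) gives $\sigma_{k+1}(B_{ts})\lesssim\zeta$. For $k=0$ this says $\|B_{ts}\|\lesssim\zeta$, so rule 2 has error $\lesssim\zeta$ by (8).

In rule 3, and whenever (11) is used at level $n$, we have $[a,s)\subseteq[a,e-1)$. Lemma 3(i) gives $\sigma_k(B_{as})\gtrsim\eta$, so Lemma 4 applies.

Every value in a call is computed directly from summaries and at most one given value, so errors accumulate only from level to level. With $\delta_{n+1}$ denoting the error of the values used for the policies,

$$\delta_{k+1}\lesssim\eta^{-2}(\delta_k+\zeta),\qquad k=0,\dots,n.$$

Hence all the quantities $\eta^{-2}(\delta_k+\zeta)$ are at most $\kappa^{O(n^2)}\zeta$, with an exponent that does not depend on $c_3$. A large $c_3$ makes them small, which justifies the uses of Lemma 4 by induction on $k$. Each policy is one further elimination, so a large $c_3$ also keeps its error within the remaining half of (2).

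At each level the calls partition $[0,T)$ and occur from left to right. Each level thus reads every stage once, for a total of $n+1$ reads per stage. The active calls hold $O(nJ)$ summaries, each with $O(n^2)$ entries of $O(n^2w)$ bits. This gives $S=O(n^7w)$.

There are $O(TnJ)$ matrix steps. Each consists of a bounded number of exact operations on rational matrices of dimension $O(n)$, and takes $(nw)^{O(1)}$ time and $n^{O(1)}w$ space. The same bounds cover the cutting test, which counts the negative eigenvalues of $BB^\top-\eta^2I$ by applying Descartes' rule to its characteristic polynomial. ∎

All $n+1$ scans move forwards only. The stage data could therefore be supplied by $n+1$ copies of a forward simulation.

*Proof of part (b).* Put $L=\lceil n/m\rceil$ and $b=\lceil(mT/n)^{1/r}\rceil$, so that $Lb^r\ge T$. Use the backward recursion for (3) with $O(w)$ bits per entry, which is accurate by Lemmas 1 and 2.

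On a block of at most $Lb^j$ stages with $j\ge2$, sweep backwards and store the value every $Lb^{j-1}$ stages. Then treat the sub-blocks in time order. For $j=1$, sweep backwards, store the policies and write them in order. Each of the $r$ levels reads each stage once and holds $O(bn^2)$ numbers. ∎

### D. Waypoints on Several Time Scales

We now construct the instances for part (a). Put

$$
d=\Big\lceil\frac n{2r}\Big\rceil,\quad p=n-rd,\quad L=\Big\lceil\frac nm\Big\rceil,\quad \ell=L\Big\lceil\frac{4(r+1)}\lambda\Big\rceil,\quad b=\big\lfloor(T/\ell)^{1/r}\big\rfloor,\quad \ell_j=\ell b^j.
$$

Since $r\le n$, we have $p\ge0$. We also have $d(p+1)\ge n^2/(16r^2)$. This is immediate if $n<4r$, and otherwise follows from $p\ge n/4$. The hypothesis on $mT/n$ makes $b$ as large as we need in terms of $r$ and $\lambda$.

For $0\le j\le r$, a *$j$-block* is an interval of $\ell_j$ stages in $[0,\ell_r)$ that starts at a multiple of $\ell_j$. The state is $(x^1,\dots,x^r,\theta)$, with $x^j\in\mathbb R^d$ and a constant $\theta\in\mathbb R^p$. The cost is $\frac12\sum_t\|u_t\|^2$. The dynamics and constraints are as follows.

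- During the first $L$ stages of each 0-block, each of the $rd$ coordinates of $x^1,\dots,x^r$ has one input added to it. Different coordinates use different pairs of stage and input, which is possible since $rd\le mL$.
- The other stages of each 0-block are *data stages*. There $x^j_{t+1}=x^j_t+Z_t\binom\theta1$ for every $j$, with the same $Z_t\in\mathbb R^{d\times(p+1)}$.
- The waypoint $x^j_t=0$ is imposed at every positive multiple $t\le\ell_r$ of $\ell_j$.
- From stage $\ell_r$ on, the state does not change.

The entries of the $Z_t$ are independent and uniform among the multiples of $2^{-\lfloor w/2\rfloor}$ in $[0,1)$. Each data stage thus holds $h=d(p+1)\lfloor w/2\rfloor$ random bits.

For a 0-block starting at $a$, let $U_j(a)$ be the sum of the $Z_t$ from $a$ to the end of the $j$-block containing $a$.

**Lemma 5.** *These instances are admissible. If the 0-block at $a$ is not the last of its 1-block, then a fixed rule recovers $U_1(a),\dots,U_r(a)$ exactly from any accurate policies for stages $a,\dots,a+L-1$.*

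*Proof.* Condition (A1) is clear. On $\ker E_t$, the states are sums of inputs, so $\|z\|^2\le(1+T^2)z^\top M_tz$.

For the singular values, take a unit vector in the range of $E_t$. We find a preimage of norm $(nT)^{O(1)}$. First solve its dynamics rows with zero inputs. All products of consecutive dynamics matrices have entries at most $T$, so the resulting states have norm at most $nT^2$.

Next correct each coordinate at each waypoint, using one input since its previous waypoint, or since $t$. This input is the difference of two successive discrepancies, so it is $O(nT^2)$, and it affects no other coordinate. If no input precedes the first waypoint, that row is already satisfied, because the vector lies in the range. This proves (A2) for large $c_0$.

At stages $a,\dots,a+L-1$, every state $(0,\dots,0,\theta)$ is feasible, because each coordinate receives another input before any later waypoint. The problem separates by coordinate and by interval between waypoints. Let $\nu\le T$ be the number of 0-blocks from $a$ to the next waypoint of $x^j$. The optimal inputs share the required correction equally. So the input to coordinate $i$ of $x^j$, at its stage in this 0-block and from such a state, is

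$$-\frac1\nu\Big[U_j(a)\binom\theta1\Big]_i.$$

Evaluate the policy at $\theta=0$ and at each unit vector. By (2), this gives every entry of $U_j(a)$ to within $3T/\kappa$. That is less than half of the grid spacing, so rounding recovers the entries exactly. ∎

### E. The Lower Bound

By averaging, we may fix a deterministic program that succeeds on at least half of these instances. Let $\mathcal C$ be the event that it succeeds. For a 0-block starting at $a$, *moment $a$* is the instant just after the policy of stage $a+L-1$ has been written.

**Lemma 6.** *Fix a starting moment, later moments $\tau_1\le\dots\le\tau_q$, and disjoint sets $I_1,\dots,I_q$ of data stages. Suppose that a fixed rule recovers $\sum_{t\in I_i}Z_t$ from accurate policies written between the starting moment and $\tau_i$. Call $I_i$ missed if one of its stages is not read in that period, and let $g$ be the number of missed sets. Then*

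$$\mathbb E[2^{hg}\mid\mathcal C]\le2^{S+1},\qquad \mathbb E[g\mid\mathcal C]\le(S+1)/h.$$

*If the starting moment is the beginning of the run, the first bound improves to $2$.*

*Proof.* Fix a memory state $\omega$. Run the program on a random instance from $\omega$, as though the starting moment had just passed. Let $g_i$ count the missed sets among the first $i$. Put $X_i=2^{hg_i}$ if this run reaches $\tau_i$ and the first $i$ recovered sums are right, and $X_i=0$ otherwise. Put $X_0=1$.

Condition on all data outside $I_i$ and on the results of all reads before $\tau_i$. This determines $X_{i-1}$, the $i$th recovered sum, and whether $I_i$ is missed. The unread stages of $I_i$ remain independent and uniform. If there is such a stage, the recovered sum is right with probability at most $2^{-h}$. Therefore $\mathbb EX_i\le\mathbb EX_{i-1}$, and $\mathbb EX_q\le1$.

On $\mathcal C$, the quantity $2^{hg}$ equals $X_q$ for the state that the program actually holds at the starting moment. Sum over the at most $2^S$ states and divide by $\Pr(\mathcal C)\ge1/2$. At the beginning of the run there is only one possible state. The bound on the mean of $g$ follows from Jensen's inequality. ∎

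*Proof of part (a).* For a data stage $t$, let $a_j$ be the start of its $j$-block, so that $0=a_r\le\dots\le a_0$. We associate $r+1$ periods of the run with $t$.

- Period $r$ lasts from the beginning of the run to moment $0$.
- For $1\le j<r$, period $j$ lasts from moment $a_{j+1}$ to moment $a_j$.
- Period $0$ lasts from moment $a_1$ to moment $a_0+\ell$, or to the end of the run if $a_0+\ell=\ell_r$.

These periods are disjoint, so reads of $t$ in different periods are different reads. For each $j$, we bound the fraction of data stages that are read in their own period $j$. All probabilities and expectations are conditional on $\mathcal C$.

For period $r$, apply Lemma 6 to the single set of all data stages, whose sum is $U_r(0)$. All of them are read with probability at least $1-2^{1-h}\ge1-1/b$.

For $1\le j<r$, fix a $(j+1)$-block starting at $a$, and start at moment $a$. For $i=1,\dots,b-1$, let $I_i$ be the data stages of the $j$-block at $a+i\ell_j$. Their sum is $U_j(a+i\ell_j)$, which Lemma 5 recovers by moment $a+i\ell_j$.

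For $j=0$, fix a 1-block starting at $a$, and start at moment $a$. For $i=1,\dots,b-3$, let $I_i$ be the data stages of the 0-block at $a+i\ell$. Their sum is $U_1(a+i\ell)-U_1(a+(i+1)\ell)$, which Lemma 5 recovers by moment $a+(i+1)\ell$.

In both cases Lemma 6 applies, and the $b$ sub-blocks contain equally many data stages. For each $j<r$, the expected fraction read in period $j$ is therefore at least

$$1-\frac{3+(S+1)/h}{b}.$$

Since $\ell_r\ge T(1-r/b)$, the number of data stages lies between $T\big(1-\frac rb-\frac{\lambda}{4(r+1)}\big)$ and $T$. Adding the $r+1$ periods and comparing with the budget gives

$$
r+1-\lambda\ \ge\ r+1-\frac\lambda4-\frac{r(r+4)+1}{b}-\frac{r(S+1)}{hb}.
$$

For large $b$ we have $(r(r+4)+1)/b\le\lambda/4$, and hence

$$S+1\ \ge\ \frac{\lambda hb}{2r}.$$

Finally, $h\ge n^2\lfloor w/2\rfloor/(16r^2)$, and $b$ is at least $(mT/n)^{1/r}$ times a positive constant depending only on $r$ and $\lambda$. ∎

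*Proof of part (d).* Take $r=\lambda=1$, and suppose that $S\le h-2$. For $i=1,\dots,b-2$, apply Lemma 6 between moments $(i-1)\ell$ and $i\ell$ to the single set of data stages after $i\ell$, whose sum is $U_1(i\ell)$. Given $\mathcal C$, this set is missed with probability at most $2^{S+1-h}\le1/2$.

These periods are disjoint, so the expected number of reads is $\Omega(\ell b^2)=\Omega(mT^2/n)$. A method with fewer reads must have $S>h-2=\Omega(n^2w)$. ∎

## V. CONCLUSION

We have determined how far the storage of the constrained Riccati recursion can be reduced for polynomially conditioned problems of fixed dimension, when the policies are required in time order. Checkpointing is optimal among all algorithms for up to $n$ passes, and integrators with waypoints already force this. With one more pass, logarithmic memory is necessary and sufficient.

The method with $n+1$ passes has large constants and has not been tested numerically. It saves nothing when the conditioning is exponential in $T$, since $w$ is then linear in $T$. At the threshold, the dependence on dimension remains between $n^2w$ and $n^7w$ bits.

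## REFERENCES

[1] F. Laine and C. Tomlin, "Efficient computation of feedback control for constrained systems," arXiv:1807.00794, 2018.

[2] S. Yang, G. Chen, Y. Zhang, H. Choset and F. Dellaert, "Equality constrained linear optimal control with factor graphs," *Proc. ICRA*, 2021.

[3] L. Vanroye, J. De Schutter and W. Decré, "A generalization of the Riccati recursion for equality-constrained linear quadratic optimal control," *Optimal Control Appl. Methods*, vol. 45, 2024.

[4] J. Sousa-Pinto and D. Orban, "An efficient parallel solver for linear-equality-constrained LQR problems," arXiv:2407.05433.

[5] F. Laine and C. Tomlin, "The parallelization of Riccati recursion," arXiv:1809.06360, 2018.

[6] S. Särkkä and Á. F. García-Fernández, "Temporal parallelization of dynamic programming and linear quadratic control," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[7] A. Griewank, "Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation," *Optim. Methods Softw.*, vol. 1, 1992.

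[8] J. Sternberg and A. Griewank, "Reduction of storage requirement by checkpointing for time-dependent optimal control problems in ODEs," in *Automatic Differentiation: Applications, Theory, and Implementations*, Springer, 2006.

[9] J. Binder, K. Murphy and S. Russell, "Space-efficient inference in dynamic probabilistic networks," *Proc. IJCAI*, 1997.

[10] S. Swamy and J. E. Savage, "Space-time tradeoffs for linear recursion," *Math. Systems Theory*, vol. 16, 1983.

[11] A. Griewank and A. Walther, "Optimal program execution reversal," *ANZIAM J.*, vol. 42, 2000.

[12] J. E. Savage, "Space time tradeoffs for the solution of banded linear equations and other problems," INRIA Report RR-0088, 1981.

[13] P. Wang et al., "Beyond test-time memory: State-space optimal control for LLM reasoning," arXiv:2603.09221, 2026.

[14] S. Na, S. Shin, M. Anitescu and V. M. Zavala, "On the convergence of overlapping Schwarz decomposition for nonlinear optimal control," *IEEE Trans. Autom. Control*, vol. 67, 2022.

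[15] J. E. Hopcroft and J. D. Ullman, "An approach to a unified theory of automata," *Bell Syst. Tech. J.*, vol. 46, 1967.

[16] I. Simon, "Factorization forests of finite height," *Theoret. Comput. Sci.*, vol. 72, 1990.

[17] A. Borodin and S. Cook, "A time-space tradeoff for sorting on a general sequential model of computation," *SIAM J. Comput.*, vol. 11, 1982.

[18] M. Fredman and M. Saks, "The cell probe complexity of dynamic data structures," *Proc. STOC*, 1989.
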